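\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\tVar}{\widetilde{\mathbb{V}}}
\newcommand{\oV}{\overline{V}}
\newcommand{\oQ}{\overline{Q}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\SSR}{\textsf{SSR}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\occ}[1]{\langle d^\pi,\,#1\rangle}

\title{A Short Proof that Single Seed Randomization Is Near-Optimal\\ for Tabular Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

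\begin{abstract}
We revisit exploration by randomized value functions in episodic Markov Decision Processes with $S$ states, $A$ actions, horizon $H$ and $T$ steps in total. Xiong, Shen, Cui, Fazel and Du gave a regret bound of $\tO(H\sqrt{SAT}+H^4S^2A)$ for their algorithm Single Seed Randomization, provided that $T\geq\widetilde{\Omega}(H^5S^2A)$. We give a short, self-contained proof for the same algorithm. It yields the stronger bound $\tO(H\sqrt{SAT}+H^2S^2A)$ for every $T$. The failure probability may be any constant or inverse polynomial, and we show that it cannot be arbitrarily small in a bound of this form. The proof combines 1) one inequality that compares the executed policy with an arbitrary policy, and 2) the choice of a recent optimistic episode as the point of comparison.
\end{abstract}

\section{Introduction}

The subject of this paper is regret minimization in tabular Markov Decision Processes (MDP) with time-inhomogeneous transitions. With $S$ states, $A$ actions, horizon $H$ and a large number $T$ of steps, the minimax regret is $H\sqrt{SAT}$ up to logarithmic factors \citep{azar2017,domingues2021}. The first algorithms to reach this rate keep their value estimates above the optimal value.

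Randomized algorithms add noise of either sign instead, so their estimates are optimistic only part of the time. \citet{xiong2022} reached the minimax rate with such an algorithm, Single Seed Randomization (\SSR), which draws one Gaussian variable per episode. The algorithm takes a few lines to state, while its analysis takes about thirty lemmas. We show that five lemmas and three classical concentration inequalities suffice.

\paragraph{Our Contributions.}
We leave the algorithm and its constants unchanged.

$\bullet$ We prove both regret theorems of \citet{xiong2022}, for Hoeffding-type and for Bernstein-type noise, by one argument. It dispenses with their pessimism lemmas, their two auxiliary perturbed MDPs, their three coupled recursions, their count of clipped steps and their separate bootstrap for the sum of variances.

$\bullet$ The argument lowers the second term of the regret from $H^4S^2A$ to $H^2S^2A$ and needs no assumption on $T$. Hence \SSR\ is near-optimal from $T=H^2S^3A$ on, where the earlier threshold was $H^6S^3A$. \citet{xiong2022} asked whether this term could be improved.

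\paragraph{Main Challenge and Technical Overview.}
When the seed is negative, the algorithm may underestimate the value of states that it then does not visit. The uncertainty along its own trajectory says nothing about this error. We deal with it in two steps.

\textbf{1.} We bound the underestimation at the initial state by the suboptimality of \emph{any} policy plus the uncertainty along that policy. The same computation bounds the estimation error of the executed policy. Underestimation at later states needs no separate treatment. See Section~\ref{sec:decomp} and Appendix~\ref{app:decomp}.

\textbf{2.} We apply this bound to the policy of a recent optimistic episode. That policy is nearly optimal, and the uncertainty along it has not grown since it was played. Optimistic episodes are only logarithmically far apart, so each of them is used only logarithmically often. See Section~\ref{sec:combine} and Appendix~\ref{app:main}.

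\section{Related Work}

The minimax rate was first obtained with upper confidence bounds \citep{azar2017,zanette2019,zhang2021}. \citet{lee2025} and \citet{zamir2026} analyze deterministic algorithms that tolerate a small deficit of optimism. For randomized value functions, \citet{russo2019} and \citet{agrawal2021} proved worst-case bounds that are polynomially larger than the minimax rate. The gap was closed by \citet{xiong2022}, and by \citet{tiapkin2022} for an optimistic variant of posterior sampling. We know of no other proof of the guarantee for \SSR.

The work closest to ours in technique is that of \citet{goo2026} on the Bayesian regret of posterior sampling. Our Lemma~\ref{lem:var} is their ``Bellman square telescope'', and related arguments appear in \citet{azar2017}, \citet{zhang2021} and \citet{lee2025}. Goo and Hong apply it to the difference between a sampled and the true value function along the executed policy, together with estimates like those of our Lemma~\ref{lem:bellman}. They also obtain the term $H^2S^2A$. In their Bayesian setting the underestimation term has mean zero. What we add is the control of this term for a fixed MDP, through an arbitrary comparison policy.

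That optimism with constant probability can replace optimism is a known principle \citep{abeille2017,russo2019}, usually implemented with an independent copy of the noise. Waiting times between favorable samples were used for bandits by \citet{agrawal2012}. Our Lemma~\ref{lem:opt} is a version of the optimism lemmas of \citet{xiong2022}, who adapt a monotonicity argument of \citet{zhang2021}. We prove it with the triangle inequality for standard deviations, a tool also used by \citet{zanette2019}.

\section{Preliminaries}

An MDP $M$ has a set $\mathcal S$ of $S$ states, a set of $A$ actions, a horizon $H$ and an initial state $s_1$. We write $x=(h,s,a)$ for a triple of step, state and action. Each visit to $x$ produces a fresh pair $(r,s')\in[0,1]\times\mathcal S$ from a fixed law, where $r$ has mean $R_x$ and $s'$ has distribution $P_x$. Policies are deterministic and may depend on the step. The value function of a policy $\pi$ is $V^\pi$, and the optimal value functions are $V^*$ and $Q^*$. An algorithm that plays $\pi^1,\dots,\pi^K$ takes $T=HK$ steps and has regret
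\[
\Reg(K)=\sum_{k=1}^K\rho(\pi^k),\qquad\text{where}\quad\rho(\pi)=V_1^*(s_1)-V_1^\pi(s_1)\in[0,H].
\]

Let $f=(f_1,\dots,f_{H+1})$ be a sequence of functions on $\mathcal S$ with $f_{H+1}=0$. For $x=(h,s,a)$, let $P_xf$ and $\Var_x(f)$ be the mean and variance of $f_{h+1}$ under $P_x$, and put
\[
Df(x)=f_h(s)-P_xf .
\]
Thus $Q^*(x)=R_x+P_xV^*$. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$ in the true MDP, and write $\occ{g}=\sum_xd^\pi(x)g(x)$. Then $\occ{1}=H$ and $\occ{R}=V_1^\pi(s_1)$. Telescoping along a trajectory gives
\begin{equation}\label{eq:tele}
\occ{Df}=f_1(s_1).
\end{equation}
This identity holds for all $\pi$ and $f$, so it can be applied when they depend on the data.

Let $n_k(x)$ be the number of visits to $x$ before episode $k$, and put
\[
u_k(x)=\frac1{n_k(x)+1}.
\]
Let $\tilde R^k_x$ and $\tilde P^k_x$ be the average reward and the empirical next-state distribution over those visits. Let $\tVar^k_x(f)$ be the variance of $f_{h+1}$ under $\tilde P^k_x$. All three are zero if $n_k(x)=0$. The estimates used by \SSR\ are $\hat R^k_x=(1-u_k(x))\tilde R^k_x$ and $\hat P^k_x=(1-u_k(x))\tilde P^k_x$.

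We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $\tO$ hides logarithmic factors. The function $\clip_b$ is the projection onto $[-b,b]$.

\section{Main Results}

\subsection{Algorithm}

We recall \SSR\ from \citet{xiong2022}. In episode $k$ it draws a fresh seed $z_k\sim\mathcal N(0,1)$ and sets $\oV^k_{H+1}=0$. For $h=H,\dots,1$ and $x=(h,s,a)$ it computes
\[
\oQ^k(x)=\hat R^k_x+\hat P^k_x\oV^k+z_k\sigma^k(x),\qquad
\oV^k_h(s)=\clip_{2(H-h+1)}\Big(\max_a\oQ^k(h,s,a)\Big).
\]
It then fixes a policy with $\pi^k_h(s)\in\argmax_a\oQ^k(h,s,a)$ and plays it for the episode. With $L_k=\log(2HSAk^2)$ and $u=u_k(x)$, the two choices of noise magnitude are
\begin{align}
\sigma^k(x)&=H\sqrt{L_ku}+Hu &&\text{(Hoeffding-type)},\label{eq:ho}\\
\sigma^k(x)&=4\sqrt{L_ku\,\tVar^k_x(\oV^k)}+65HL_ku+\sqrt{L_ku} &&\text{(Bernstein-type)}.\label{eq:be}
\end{align}

\subsection{Regret Analysis}

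For $K\ge1$ and $\delta\in(0,1)$, define
\[
\iota=\log\frac{16(SAT)^2}{\delta},\qquad
\kappa=\frac{\iota}{\log(2SAT)}=2+\frac{\log(4/\delta)}{\log(2SAT)},\qquad
p=\P\big(\mathcal N(0,1)\ge\kappa\big).
\]
If $\delta\ge(2SAT)^{-c}$ for a constant $c$, then $\kappa\le c+4$, so $1/p$ is bounded by a constant. This includes every fixed $\delta$.

\begin{theorem}\label{thm:ho}
For every MDP, every $K\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, \SSR\ with noise \eqref{eq:ho} has
\[
\Reg(K)\lesssim p^{-1}\big(\iota^2H^{1.5}\sqrt{SAT}+\iota^4H^2S^2A\big).
\]
For fixed or inverse-polynomial $\delta$ this is $\tO(H^{1.5}\sqrt{SAT}+H^2S^2A)$, and so it is $\tO(H^{1.5}\sqrt{SAT})$ once $T\ge HS^3A$.
\end{theorem}

\begin{theorem}\label{thm:be}
For every MDP, every $K\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, \SSR\ with noise \eqref{eq:be} has
\[
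\Reg(K)\lesssim p^{-1}\big(\iota^2H\sqrt{SAT}+\iota^4H^2S^2A\big).
\]
For fixed or inverse-polynomial $\delta$ this is $\tO(H\sqrt{SAT}+H^2S^2A)$, and so it is $\tO(H\sqrt{SAT})$ once $T\ge H^2S^3A$.
\end{theorem}

These are Theorems 1 and 2 of \citet{xiong2022}, with a smaller second term and with no condition on $T$. We have not optimized the powers of $\iota$.

The original statements leave the dependence on $\delta$ inside $\tO$. They cannot be read as polylogarithmic in $1/\delta$ uniformly over all $\delta$, because Appendix~\ref{app:delta} gives a counterexample to that reading. The cause is that \SSR\ does not take $\delta$ as an input. Some factor that grows faster, such as our $1/p$, is therefore necessary for very small $\delta$.

\section{Proof Outline}

The two theorems have the same proof. We describe its steps here and carry them out in Appendices~\ref{app:good}--\ref{app:main}.

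\paragraph{Notation}
Let $\nu=H^2$ for Hoeffding-type noise and $\nu=H$ for Bernstein-type noise. Put
\[
U_k(\pi)=\occ{u_k},\qquad \psi(U)=\iota\sqrt{H\nu U}+\iota^2HSU,\qquad m=\lceil\iota/p\rceil .
\]
The number $U_k(\pi)$ measures the uncertainty along $\pi$. For each $\pi$ it is non-increasing in $k$.

\subsection{Concentration and Optimism}

All probabilistic statements are collected in one event $\G$ (Lemma~\ref{lem:good}), and the rest of the proof is deterministic. On $\G$ the empirical estimates are accurate, $\sum_kU_k(\pi^k)\le4HSA\iota$, and any $m$ consecutive episodes include a seed of size at least $\kappa$. From episode $\sqrt K$ on, such a seed makes the value estimate optimistic (Lemma~\ref{lem:opt}).

\subsection{Regret Decomposition}\label{sec:decomp}

The central step is Lemma~\ref{lem:key}. For an absolute constant $C_0$, every episode $k$ and every policy $\pi$, it gives
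\[
\tfrac12\rho(\pi^k)-C_0\psi\big(U_k(\pi^k)\big)\;\le\;V_1^*(s_1)-\oV^k_1(s_1)\;\le\;\tfrac32\rho(\pi)+C_0\psi\big(U_k(\pi)\big).
\]
Both sides come from applying \eqref{eq:tele} to $\oV^k-V^*$. The Bellman errors that appear are bounded by square roots of variances (Lemma~\ref{lem:bellman}). The variances are in turn bounded by the Bellman errors and the action gaps (Lemma~\ref{lem:var}).

\subsection{Combining Different Terms}\label{sec:combine}

In an optimistic episode $j$ the middle quantity above is at most zero, so $\rho(\pi^j)\lesssim\psi(U_j(\pi^j))$. In any episode $k\ge j$ we then take $\pi=\pi^j$ and obtain
\[
\rho(\pi^k)\lesssim\psi\big(U_k(\pi^k)+U_j(\pi^j)\big).
\]
We choose $j$ among the last $m$ episodes and sum over $k$ with the Cauchy--Schwarz inequality.

\section{Conclusion}

The near-optimality of \SSR\ follows from one comparison inequality and the regular occurrence of optimistic episodes. The proof uses only two properties of the seeds: they are never very large, and they exceed $\kappa$ often. We do not know whether the term $H^2S^2A$ can be made linear in $S$ for this algorithm.

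\appendix

\section{The Good Event}\label{app:good}

Throughout the appendix we drop $k$ and $x$ from the notation when they are fixed. Define
\[
\varepsilon=\hat R+\hat PV^*-Q^*,\qquad \Delta=\oV-V^*.
\]
By clipping, $|\oV|\le2H$ and $|\Delta|\le3H$. Also $\iota\ge1+\log K$, and $L_k\le\iota$ for $k\le K$. The only outside results we use are the three inequalities stated in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:good}
There is an event $\G$ of probability at least $1-\delta$ on which the following hold for all $k\le K$, $x$ and $s'$.
\begin{enumerate}
\item[\textup{(G1)}] $|\varepsilon|\le H\sqrt{\iota u}+Hu$, and also $|\varepsilon|\le4\sqrt{\iota u\,\tVar(V^*)}+8H\iota u+\sqrt{\iota u}$.
\item[\textup{(G2)}] $|\tilde P(s')-P(s')|\le2\sqrt{P(s')\iota u}+2\iota u$.
\item[\textup{(G3)}] $|z_k|\le\sqrt{2\iota}$, and any $m$ consecutive indices in $\{1,\dots,K\}$ include a $j$ with $z_j\ge\kappa$.
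\item[\textup{(G4)}] $\sum_{j=1}^KU_j(\pi^j)\le4HSA\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $K$ independent pairs $(r,s')$ for each $x$ in advance, and reveal the $i$-th pair at the $i$-th visit. Then (G1) and (G2) are statements about $x$ and its first $n=n_k(x)$ pairs. They are trivial for $n=0$. So is the second part of (G1) for $n=1$, because $|\varepsilon|\le H$.

Fix $x$ and $n\ge1$, so that $1/n\le2u$. Let $\bar Y$ be the sample mean of $r+V^*_{h+1}(s')\in[0,H]$. Since $\varepsilon=(1-u)\bar Y-Q^*$, we have $|\varepsilon|\le|\bar Y-Q^*|+Hu$. Hoeffding's inequality now gives the first part of (G1). For $n\ge2$ we have $1/(n-1)\le3u$. Hoeffding's inequality for $r$ and the empirical Bernstein inequality for $V^*_{h+1}(s')$ then give
\[
|\bar Y-Q^*|\le\sqrt{\iota u}+\sqrt{6\iota u\,\tVar(V^*)}+7H\iota u,
\]
which implies the second part. Bernstein's inequality for the indicator of $s'$ gives (G2). There are at most $SAT$ choices of $(x,n)$, so the total failure probability so far is at most $(8+2S)SATe^{-\iota}$.

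We have $\P(|z_k|>\sqrt{2\iota})\le2e^{-\iota}$ and $(1-p)^m\le e^{-\iota}$. Hence (G3) fails with probability at most $3Ke^{-\iota}$.

For (G4), let $X_k\in[0,H]$ be the sum of $u_k(x)$ over the triples visited in episode $k$. Given everything up to the choice of $\pi^k$, its mean is $U_k(\pi^k)$. Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional mean of $e^{-X_k/H}$ is at most $e^{-U_k(\pi^k)/(2H)}$. Therefore
\[
\E\exp\Big(\frac1{2H}\sum_k\big(U_k(\pi^k)-2X_k\big)\Big)\le1 .
\]
By Markov's inequality, $\sum_kU_k(\pi^k)\le2\sum_kX_k+2H\iota$ except with probability $e^{-\iota}$. The $i$-th visit to a triple contributes $1/i$ to $\sum_kX_k$, so $\sum_kX_k\le HSA(1+\log K)\le HSA\iota$. This gives (G4).

The failure probabilities add up to at most $14S^2ATe^{-\iota}\le\delta$.
\end{proof}

\section{Optimism}

\begin{lemma}\label{lem:opt}
On $\G$, if $\sqrt K\le k\le K$ and $z_k\ge\kappa$, then $\oV^k_h\ge V^*_h$ for all $h$.
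\end{lemma}

\begin{proof}
We have $L_k\ge\log(2SAT)=\iota/\kappa$ and $z\ge\kappa\ge1$. Hence $zL_k\ge\iota$ and $z\sqrt{L_k}\ge\sqrt\iota$.

We use backward induction from $\Delta_{H+1}=0$. Assume $\Delta_{h+1}\ge0$. Clipping is monotone and fixes $V^*_h$, so it is enough to show that at every triple of step $h$,
\[
\oQ-Q^*=\varepsilon+\hat P\Delta+z\sigma\ge0 .
\]
For Hoeffding-type noise this holds because $z\sigma\ge|\varepsilon|$ by (G1).

For Bernstein-type noise, note that $0\le\Delta_{h+1}\le2H$ and $\tilde P\le2\hat P$. The triangle inequality for standard deviations gives
\[
\sqrt{\tVar(V^*)}-\sqrt{\tVar(\oV)}\le\sqrt{\tVar(\Delta)}\le\sqrt{\tilde P(\Delta^2)}\le2\sqrt{H\hat P\Delta}.
\]
Together with \eqref{eq:be} and (G1), this yields
\[
\oQ-Q^*\ge\hat P\Delta-8\sqrt{H\iota u\,\hat P\Delta}+57H\iota u\ge\Big(\sqrt{\hat P\Delta}-4\sqrt{H\iota u}\Big)^2\ge0.\qedhere
\]
\end{proof}

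\section{Bounds on Individual Terms}

\subsection{Bound on the Bellman Error}

For a fixed episode and $x=(h,s,a)$, define the clipped action value and its Bellman error by
\[
Q(x)=\clip_{2(H-h+1)}\big(\oQ(x)\big),\qquad\beta(x)=Q(x)-R_x-P_x\oV .
\]
Since clipping is monotone, $\oV_h(s)=\max_aQ(h,s,a)$, and $\pi^k_h(s)$ attains the maximum.

\begin{lemma}\label{lem:bellman}
On $\G$, for all $k\le K$ and $x$,
\[
|\beta|\lesssim\iota\sqrt{u\big(\nu+\Var(V^*)+S\,\Var(\Delta)\big)}+\iota^2HSu .
\]
\end{lemma}

\begin{proof}
If $n_k(x)=0$, then $u=1$ and the claim follows from $|\beta|\le4H$. So assume $n_k(x)\ge1$.

The number $\hat R+\hat P\oV$ has absolute value at most $1+2(H-h)$, so clipping fixes it. Clipping is $1$-Lipschitz, hence $|Q-\hat R-\hat P\oV|\le|z|\sigma$. It follows that
\begin{equation}\label{eq:split}
|\beta|\le|z|\sigma+|\varepsilon|+|(\hat P-P)\Delta| .
\end{equation}
By (G1), (G3) and $L_k\le\iota$, for either type of noise,
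\begin{equation}\label{eq:noise}
|z|\sigma+|\varepsilon|\lesssim\iota\sqrt{u\big(\nu+\tVar(V^*)+\tVar(\oV)\big)}+\iota^2Hu .
\end{equation}

Now take any $f$ with $|f|\le3H$ and put $f^\circ=f_{h+1}-Pf$, so that $|f^\circ|\le6H$. We have $(\hat P-P)f=\sum_{s'}(\tilde P(s')-P(s'))f^\circ(s')-u\tilde Pf$. Thus (G2) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:mean}
|(\hat P-P)f|\le2\sqrt{S\iota u\,\Var(f)}+15HS\iota u .
\end{equation}
Moreover (G2) implies $\tilde P(s')\le2P(s')+3\iota u$, so
\begin{equation}\label{eq:transfer}
\tVar(f)\le\sum_{s'}\tilde P(s')f^\circ(s')^2\le2\Var(f)+108H^2S\iota u .
\end{equation}
In \eqref{eq:noise}, apply \eqref{eq:transfer} to $V^*$ and $\oV$, and then use $\Var(\oV)\le2\Var(V^*)+2\Var(\Delta)$. Substituting the result into \eqref{eq:split}, together with \eqref{eq:mean} for $f=\Delta$, proves the claim.
\end{proof}

\subsection{Bound on the Sum of Variances}

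\begin{lemma}[see \citealp{goo2026}]\label{lem:var}
If $|f|\le b$ and $f_{H+1}=0$, then $\occ{\Var(f)}\le2b\occ{|Df|}$ for every policy $\pi$.
\end{lemma}

\begin{proof}
For $x=(h,s,a)$,
\[
\Var_x(f)+D(f^2)(x)=f_h(s)^2-(P_xf)^2\le2b\,|Df(x)| .
\]
Sum against $d^\pi$ and note that $\occ{D(f^2)}=f_1(s_1)^2\ge0$ by \eqref{eq:tele}.
\end{proof}

\section{Regret Decomposition}\label{app:decomp}

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0$ such that on $\G$, for all $k\le K$ and all policies $\pi$,
\[
\tfrac12\rho(\pi^k)-C_0\psi\big(U_k(\pi^k)\big)\;\le\;V_1^*(s_1)-\oV^k_1(s_1)\;\le\;\tfrac32\rho(\pi)+C_0\psi\big(U_k(\pi)\big).
\]
\end{lemma}

\begin{proof}
Fix $k$ and $\pi$. Define the true and the estimated action gaps by
\[
g^*(x)=V^*_h(s)-Q^*(x)\ge0,\qquad g(x)=\oV_h(s)-Q(x)\ge0 .
\]
Then $DV^*=R+g^*$ and $D\oV=R+g+\beta$, so $D\Delta=\beta+g-g^*$. Abbreviate
\[
\rho=\rho(\pi),\qquad G=\occ{g},\qquad B=\occ{|\beta|},\qquad U=U_k(\pi).
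\]
Identity \eqref{eq:tele} for $V^*$ gives $\occ{g^*}=\rho$. For $\Delta$ it then gives
\begin{equation}\label{eq:identity}
V_1^*(s_1)-\oV_1(s_1)=\rho-G-\occ{\beta}.
\end{equation}

It remains to bound $B$. Since $DV^*\ge0$, we have $\occ{|DV^*|}=V_1^*(s_1)\le H$. Lemma~\ref{lem:var} therefore yields
\[
\occ{\Var(V^*)}\le2H^2\le2H\nu,\qquad\occ{\Var(\Delta)}\le6H(B+G+\rho).
\]
Sum Lemma~\ref{lem:bellman} against $d^\pi$ and apply the Cauchy--Schwarz inequality:
\[
B\lesssim\iota\sqrt{U\big(H\nu+HS(B+G+\rho)\big)}+\iota^2HSU\le\psi(U)+\sqrt{\psi(U)\,(B+G+\rho)} .
\]
By the AM--GM inequality, $B\le\frac13(B+G+\rho)+\frac23C_0\psi(U)$ for an absolute constant $C_0$. Rearranging,
\begin{equation}\label{eq:B}
B\le\tfrac12(G+\rho)+C_0\psi(U).
\end{equation}

By \eqref{eq:B}, the right side of \eqref{eq:identity} is at most $\frac32\rho-\frac12G+C_0\psi(U)$. As $G\ge0$, this proves the upper bound. For $\pi=\pi^k$ we have $G=0$, so the right side of \eqref{eq:identity} is at least $\rho-B\ge\frac12\rho-C_0\psi(U)$. This proves the lower bound.
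\end{proof}

\section{Proof of the Main Theorems}\label{app:main}

\begin{proof}[Proof of Theorems~\ref{thm:ho} and~\ref{thm:be}]
Work on $\G$ and write $U_k=U_k(\pi^k)$. Let $I$ be the set of episodes $k$ with $\sqrt K+m\le k\le K$. The episodes outside $I$ contribute at most $H(\sqrt K+m)$ to the regret.

For $k\in I$, use (G3) to choose $j=j(k)$ with $k-m<j\le k$ and $z_j\ge\kappa$. Then $j\ge\sqrt K$, so $V^*_1(s_1)-\oV^j_1(s_1)\le0$ by Lemma~\ref{lem:opt}. The lower bound of Lemma~\ref{lem:key} in episode $j$ gives $\rho(\pi^j)\le2C_0\psi(U_j)$.

Now apply both bounds of Lemma~\ref{lem:key} in episode $k$, with $\pi=\pi^j$. Visit counts do not decrease, so $U_k(\pi^j)\le U_j$. Since $\psi$ is increasing,
\[
\rho(\pi^k)\le2C_0\psi(U_k)+3\rho(\pi^j)+2C_0\psi(U_j)\le10C_0\,\psi(U_k+U_j).
\]
Each $j$ equals $j(k)$ for at most $m$ values of $k$. By (G4),
\[
\sum_{k\in I}\big(U_k+U_{j(k)}\big)\le(m+1)\cdot4HSA\iota\le12HSA\iota^2/p .
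\]
The definition of $\psi$ and the Cauchy--Schwarz inequality now give
\begin{align*}
\Reg(K)&\lesssim H(\sqrt K+m)+\iota\sqrt{H\nu K\cdot HSA\iota^2/p}+\iota^2HS\cdot HSA\iota^2/p\\
&\lesssim p^{-1}\big(\iota^2\sqrt{H\nu SAT}+\iota^4H^2S^2A\big).
\end{align*}
Setting $\nu=H^2$ gives Theorem~\ref{thm:ho}, and setting $\nu=H$ gives Theorem~\ref{thm:be}.
\end{proof}

\section{Standard Inequalities}\label{app:tech}

Let $Z_1,\dots,Z_n$ be i.i.d.\ in $[0,b]$ with mean $\mu$ and variance $v$. Put $\bar Z=\frac1n\sum_iZ_i$ and $\tilde v=\frac1n\sum_i(Z_i-\bar Z)^2$, and let $\iota>0$.
\begin{itemize}
\item \emph{Hoeffding.} With probability at least $1-2e^{-\iota}$, $|\bar Z-\mu|\le b\sqrt{\iota/(2n)}$.
\item \emph{Bernstein.} With probability at least $1-2e^{-\iota}$, $|\bar Z-\mu|\le\sqrt{2v\iota/n}+b\iota/n$.
\item \emph{Empirical Bernstein.} If $n\ge2$, then with probability at least $1-4e^{-\iota}$,
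\[
|\bar Z-\mu|\le\sqrt{\frac{2\tilde v\iota}{n-1}}+\frac{7b\iota}{3(n-1)} .
\]
\end{itemize}
For the first two, see \citet[Chapter 2]{boucheron2013}. The third is Theorem 4 of \citet{maurer2009}, applied to $Z_i/b$ and to $1-Z_i/b$.

\section{Dependence on the Failure Probability}\label{app:delta}

This section is not used in the proofs above. It shows that no bound of the form $\sqrt K\,\mathrm{polylog}(K/\delta)$ holds for \SSR\ uniformly in $\delta$. Heavy regret tails of this kind are well known for bandit algorithms \citep{audibert2009,fan2021,simchi2022}. The analysis of \citet{xiong2022} does not detect the effect because it applies Hoeffding's inequality to the number of episodes in which a confidence bound fails, although these failures are dependent.

\begin{proposition}
There is an MDP with $H=S=1$ and $A=2$ on which, for either type of noise and all large $K$, \SSR\ has $\P(\Reg(K)\ge K/8)\ge\exp(-O(\log^2K))$.
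\end{proposition}

\begin{proof}
Let action $1$ pay a Bernoulli$(3/4)$ reward and let action $2$ always pay $1/2$. Put $L=\log(4K^2)$ and $N=\lceil10^4L^2\rceil$, and let $K$ be so large that $K\ge2N$. Draw the rewards in advance and consider three independent events:
\begin{itemize}
\item $|z_k|\le\sqrt{2L}$ for all $k\le K$, which has probability at least $1-2Ke^{-L}\ge1/2$;
\item $z_1,\dots,z_{2N}$ are positive, which has probability $4^{-N}$;
\item the first $N$ rewards of action $1$ are zero, which has probability $4^{-N}$.
\end{itemize}
All three hold with probability at least $16^{-N}/2$. Suppose they do, and write $n(1)$ and $n(2)$ for the current visit counts.

Since $H=1$, the variance in \eqref{eq:be} vanishes. So within an episode $\sigma$ is a strictly decreasing function of the visit count, and $\sigma\le65Lu+\sqrt{Lu}$. In particular $|z|\sigma<1/10$ for an action with at least $N$ visits.

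If $z>0$ and $n(2)<n(1)\le N$, then action $1$ has estimated reward zero and the smaller perturbation, so it is not played. By induction, $n(1)\le n(2)+1$ and $n(1)\le N$ throughout the first $2N$ episodes. After these episodes, $n(1)\le N\le n(2)$.

From then on, whenever $n(1)=N$, action $1$ has $\oQ<1/10$ and action $2$ has $\oQ>1/4-1/10$. Thus action $1$ is played at most $N$ times, and $\Reg(K)\ge(K-N)/4\ge K/8$.
\end{proof}

For $\delta=16^{-N}/4$ we have $\log(1/\delta)=O(\log^2K)$, yet the regret is linear in $K$ with probability greater than $\delta$.

\end{document}
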